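# Two Subsample-size Thresholds for the Recursive Approximation of Leverage Scores in Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang et al. (2025), following Eshragh et al. (2022), approximate the leverage scores of an autoregressive model by a recursion that subsamples rows according to its own earlier output. We determine how large the subsamples must be when rows are drawn independently and given inverse-probability weights. Let $d$ be the number of predictors and $s$ the final subsample size, with sizes growing between constantly and linearly over the steps, and fix a small failure probability. If $s$ exceeds $d^{3/2}$ by a polylogarithmic factor, the recursion succeeds on every full-rank design. Its scores then have relative error $O(d/\sqrt s)$, whatever the condition number, and the final regression satisfies the usual guarantee for exact leverage sampling. Explicit well-conditioned images and time series attain this error. They also show that for $d\le s\le cd^{3/2}$ the recursion meets a singular subsample with constant probability. Thus model fitting needs $d^{3/2}$ rows up to logarithms, while accurate scores need order $d^2$. This disproves the conjecture of Eshragh et al. that the error grows logarithmically with the model order.

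**Keywords:** Error propagation; Inversion bias; Lower bound; Ordinary least squares (OLS); Subsampling

## 1 Introduction

In a two-dimensional (2D) autoregressive (AR) model, every pixel is regressed on $d$ of its neighbors. The leverage scores of this regression serve two purposes. They are sampling probabilities for fast OLS estimation, and they are anomaly scores for the pixels.

Huang et al. (2025) approximate these scores by adding one predictor at a time. Each new predictor is regressed on the earlier ones using a subsample drawn from the current approximate scores. The squared residuals then update the scores. The recursion originates in the LSAR algorithm for time series (Eshragh et al., 2022) and also underlies SALSA (Eshragh et al., 2023).

Because every step samples from the output of earlier steps, errors can feed on themselves. Eshragh et al. (2022, Theorem 3) and Huang et al. (2025, Theorem 1) state the bound

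$$\frac{|\hat l_t(i)-l_t(i)|}{l_t(i)}\le\big(1+3\eta_{t-1}\kappa^2(X_{1:t})\big)(t-1)\sqrt\varepsilon \tag{1}$$

for subsamples of order $t\log(t/\delta)/\varepsilon^2$, where $\kappa$ and $\eta$ measure conditioning. At $t=d$, making the right side smaller than one takes at least order $d^5\log d$ rows. On numerical evidence, Eshragh et al. (2022) conjectured that $t-1$ can be replaced by $\log t$.

In this paper, we find how far (1) can be improved for the recursion with independent, inverse-probability weighted draws. The table gives the worst-case behavior for large $d$ and a fixed small failure probability.

| Subsample size | Recursion and final fit | Scores |
|---|---|---|
| $d\le s\le cd^{3/2}$ | Singular subsample with constant probability | |
| $d^{3/2}\,\mathrm{polylog}\,d\le s\le d^2$ | Succeed | $\hat l/l$ ranges from order $s/d^2$ to order $d/\sqrt s$ |
| $s\ge d^2$ | Succeed | Relative error of order $d/\sqrt s$ |

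The upper bounds hold for all full-rank designs. The lower bounds hold for AR designs with condition number at most 4, in one and two dimensions. In the middle range, some scores can be wrong by a power of $d$, yet the regression based on them keeps its usual accuracy.

Several earlier results concern a single subsampled regression. Its standard analysis uses Markov's inequality and depends polynomially on the failure probability (Drineas et al., 2011; Larsen and Kolda, 2022). Price et al. (2017) showed that its error can concentrate in one direction. Our examples make these two effects accumulate within an AR design. Dereziński et al. (2021) and Niu et al. (2025) studied the bias caused by inverting a sketched Gram matrix. Our main technical step is to show that the biases of $d$ successive, adaptively sampled regressions cannot add up coherently.

For that step, we combine the dyadic decomposition of Rademacher and Menshov with a Fock-space form of the Hoeffding decomposition. Heidary (2026) and Bandeira et al. (2026) use such representations to bound moments of random matrices. We use one to place all $d$ sampling distributions in a common space.

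Section 2 fixes notation and Section 3 describes the recursion. Section 4 states the results, Section 5 constructs the examples, and Section 6 discusses the consequences. The Appendix contains all proofs.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The coordinate vectors are $f_j$. Vectors in $\mathbb R^t$ are padded with zeros when needed. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 2.1 Two-dimensional autoregressive model

Given an image $y$ and an ordered support $L=(o_1,\dots,o_d)\subset\mathbb Z^2$, the design $X\in\mathbb R^{N\times d}$ has one row for each response pixel $i$. Its $j$th column is $X_j(i)=y_{i+o_j}$.

**Definition 1 (Standard supports).** *A support is standard if it is listed row by row, from left to right, and equals either*

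- *the 2D support $\{-p,\dots,p\}\times\{-q,\dots,q\}\setminus\{(0,0)\}$ with $p,q\ge1$, or*
- *the time series support $\{0\}\times\{-d,\dots,-1\}$.*

In (1), $\kappa$ is the condition number and $\eta_t=\kappa(X_{1:t})(\xi_t^{-2}-1)^{1/2}$. Here $\xi_t$ is the cosine of the angle between $X_{t+1}$ and the range of $X_{1:t}$.

### 2.2 Leverage score

Let $X$ have full column rank, and let $r_1,\dots,r_d$ be the orthonormal vectors obtained from its columns by the Gram–Schmidt process. Put $U_t=[r_1,\dots,r_t]$, with $i$th row $u_t(i)\in\mathbb R^t$. The leverage scores of the first $t$ columns are

$$l_t(i)=|u_t(i)|^2=l_{t-1}(i)+r_t(i)^2 .$$

Rows with $l_t(i)=0$ also receive approximate score zero. They are omitted from all ratios.

## 3 Main algorithm

### 3.1 Approximate leverage scores

**Definition 2 (Schedule).** *A schedule of size $s$ is a sequence of integers $s_1\le\dots\le s_d=s$ with $s_t\ge\rho t$, where $\rho=s/(2d)$.*

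This covers the constant subsample size in the experiments of Huang et al. (2025). Up to rounding, it also covers sizes proportional to $t\log(td/\delta)$, as in their theory.

**Algorithm 1** Recursive leverage score approximation

*Step 1.* Set $\hat l_1=l_1$. Then repeat Steps 2–4 for $t=1,\dots,d-1$.

*Step 2.* Draw $i_1,\dots,i_{s_t}$ independently from $\pi_t=\hat l_t/t$. Put $n_t(i)=s_t\pi_t(i)$.

*Step 3.* Let $\hat\beta_t$ minimize
$$\sum_a\big(X_{t+1}(i_a)-X_{1:t}(i_a)^T\beta\big)^2/n_t(i_a).$$
If the minimizer is not unique, the algorithm *breaks down*.

*Step 4.* With $\hat r=X_{t+1}-X_{1:t}\hat\beta_t$, set $\hat l_{t+1}(i)=\hat l_t(i)+\hat r(i)^2/|\hat r|^2$.

The weights in Step 3 are those of LSAR. The formulas printed in Huang et al. (2025) use a zero–one mask without weights. Unweighted leveraging is known to target a different least squares problem (Ma et al., 2015), and here it makes the scores inconsistent.

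For example, take $d=2$ and the series $1,2,0,1,2,0,\dots$. The rows $(1,2),(2,0),(0,1)$ are sampled in proportions $1:4:0$. As $N\to\infty$ and then $s\to\infty$, the unweighted slope tends to $2/17$, while the OLS slope is $2/5$. For the row $(0,1)$, the ratio $\hat l_2/l_2$ tends to $(21/5)/(1329/289)<0.92$. We therefore study the weighted recursion.

### 3.2 Exact error recursion

Define

$$A_t=\sum_a\frac{u_t(i_a)u_t(i_a)^T}{n_t(i_a)},\qquad z_t=\sum_a\frac{u_t(i_a)\,r_{t+1}(i_a)}{n_t(i_a)},\qquad e_t=A_t^{-1}z_t .$$

Given the past, $\mathbb EA_t=I$ and $\mathbb Ez_t=0$. Put $\nu_t=(1+|e_t|^2)^{1/2}$ and $T_1=R_1=1$, and let

$$T_{t+1}=\begin{pmatrix}T_t&-e_t/\nu_t\\0&1/\nu_t\end{pmatrix},\qquad R_{t+1}=T_{t+1}^{-1}=\begin{pmatrix}R_t&R_te_t\\0&\nu_t\end{pmatrix}. \tag{2}$$

**Proposition 1 (Error potentials).** *Until a breakdown, $\hat l_t(i)=|T_t^Tu_t(i)|^2$. The quantities*
$$\Phi_t=\|T_t\|_F^2+\|R_t\|_F^2-2t,\qquad \Psi_t=\|T_t^TT_t-I\|_F^2$$
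*start at zero and satisfy*

$$\Phi_{t+1}-\Phi_t=|e_t|^2+|R_te_t|^2,\qquad \Psi_{t+1}-\Psi_t=2|T_t^Te_t|^2/\nu_t^2 . \tag{3}$$

*Moreover, $\|T_t\|^2,\|R_t\|^2\le\Phi_t+2$, and*

$$(1+\sqrt{\Phi_t})^{-2}\le\frac{\hat l_t(i)}{l_t(i)}\le1+\sqrt{\Psi_t},\qquad w_t(i):=\frac{l_t(i)}{\hat l_t(i)}\le\frac{|R_tu_t(i)|^2}{|u_t(i)|^2}. \tag{4}$$

## 4 Theoretical results

Throughout this section, the algorithm uses a schedule of size $s$, and

$$\gamma=\frac{d}{\sqrt{s\delta}} .$$

**Theorem 1 (Upper bound).** *There are absolute constants $C_0,C$ such that the following holds. Let $X$ be any matrix of full column rank $d\ge2$, let $0<\delta<1/2$, and suppose that*

$$s\ge C_0\,d^{3/2}\delta^{-1/2}\log^{C_0}(d/\delta). \tag{5}$$

*(a) With probability at least $1-\delta$, Algorithm 1 does not break down and, for all $t$ and $i$,*

$$(1+C\gamma)^{-2}\le\frac{\hat l_t(i)}{l_t(i)}\le1+C\gamma .$$

*(b) Fix $t\le d$ and a response $Y\in\mathbb R^N$, with OLS coefficient $\beta$ on $X_{1:t}$. Let $\hat\beta$ be the weighted estimate from $s_t$ fresh draws from $\pi_t$. With probability at least $1-2\delta$, it is well defined and*

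$$|X_{1:t}(\hat\beta-\beta)|^2\le\frac{Cd}{s\delta}\,|Y-X_{1:t}\beta|^2 .$$

At $t=d$, part (b) is the standard bound for sampling with exact scores. Neither part involves $N$, $\kappa$ or $\eta$.

The next theorem shows that the lower inequality in (a) is sharp. It also shows that (5) is necessary up to the logarithmic factor.

**Theorem 2 (Underestimation and breakdown).** *There are absolute constants $c,d_0>0$ such that the following holds. For every standard support with $d\ge d_0$, every $s\ge d$ and every $0<\delta\le1$, there is an image with $\kappa(X)\le4$ and $\eta_{d-1}\le10$ for which:*

*(a) with probability at least $c\delta$, Algorithm 1 breaks down or returns*
$$\min_i\hat l_d(i)/l_d(i)\le(1+\gamma/200)^{-2};$$

*(b) if $s\le c\,d^{3/2}\delta^{-1/2}$, Algorithm 1 breaks down with probability at least $c\delta$.*

*Only the subsample sizes with $t\ge d/4$ need to obey Definition 2.*

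Theorem 2 disproves the logarithmic conjecture. Take $\varepsilon=d^{-1/3}$ and a constant failure probability below $c$. The prescribed subsample size is then of order $d^{5/3}\log d$, and the conjectured relative error is $O(d^{-1/6}\log d)$. By part (a) with $\delta=1$, with probability at least $c$ the algorithm breaks down or underestimates a score by a factor of order at least $d^{1/3}/\log d$.

Scores can also be much too large.

**Theorem 3 (Overestimation).** *For every standard support with $d\ge d_0$, there is an image consisting of isolated spikes on a constant background, with $\kappa(X)=\sqrt2$, that has the following property. If (5) holds with $\delta=1/100$, then with probability at least $0.9$,*

$$\hat l_d(i)/l_d(i)\ge c\,d/\sqrt s$$

*for every pixel $i$ whose predictors contain no spike.*

Fix a sufficiently small failure probability and assume (5). The worst-case value of $\max_i|\hat l_d(i)-l_d(i)|/l_d(i)$ then has order exactly $d/\sqrt s$. Theorem 2 gives the lower bound when $d/\sqrt s$ is bounded, and Theorem 3 gives it when $d/\sqrt s$ is large.

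## 5 Worst-case examples

### 5.1 A bright pixel preceded by a faint one

For Theorem 2, let $h=\frac18\sqrt{\delta/s}$. Let the sequence $(x_k)$ vanish except for

$$(x_0,x_1)=(h,h/2),\qquad (x_{2d},x_{2d+1})=(h,1).$$

Put $y_k=0$ for $k<0$ and $y_k=x_k-y_{k-1}/2$ for $k\ge0$. The image has one row equal to $(y_k)$ and is zero elsewhere. The margins around $0\le k\le 2d+1$ are taken sufficiently wide.

At a typical step, the new predictor is bright in one row, where the earlier predictors are faint. That row is rarely drawn. When it is drawn, its large weight inflates the residual norm, so the row receives little of the score it deserves. If $s$ is small, the next subsample misses it.

### 5.2 Point anomalies on a flat background

For Theorem 3, let $(P_1,P_2)=(2p+1,\,2(2q+1))$ for the 2D support, and $(P_1,P_2)=(1,\,2(d+1))$ for the time series support. Put $N=2P_1P_2=4(d+1)$ and $h=\sqrt{2/(Nd)}$.

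The image equals $h+(-1)^k$ at the points $(jP_1,kP_2)$ and equals $h$ elsewhere. The response pixels form one period, of size $P_1\times2P_2$.

Here the regression errors of different steps share a common direction. Their squares accumulate in the scores of the background.

Using more periods replicates all rows equally, which leaves the law of the ratios $\hat l/l$ unchanged. The same is true of stacking copies of the image in Section 5.1. The examples therefore persist when $N\gg s$.

## 6 Discussion

The two uses of the recursion have different costs. For a fixed small failure probability, fitting requires $d^{3/2}$ rows up to logarithms. With a direct solver, this costs $O(Nd+d^{7/2}\,\mathrm{polylog}\,d)$ per model. Uniformly accurate anomaly scores require order $d^2$ rows.

Huang et al. (2025) recommend $s$ of order $N/d$. For the weighted recursion, Theorem 1 justifies this choice for fitting when $N\ge d^{5/2}\,\mathrm{polylog}\,d$, and for scoring when also $N\gg d^3$.

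A polylogarithmic gap remains at the threshold $d^{3/2}$. The lower bounds concern Algorithm 1 on deterministic images. They do not restrict other algorithms, such as that of Drineas et al. (2012), or rule out better behavior on Gaussian AR data. We have not analyzed the additional column sketch in SALSA.

## Appendix A. Proofs of Proposition 1 and Theorem 1

### A.1 Proof of Proposition 1

The column $X_{t+1}$ is a vector in the range of $U_t$ plus a positive multiple of $r_{t+1}$. The sampled regression fits the first part exactly. Hence $\hat r/|\hat r|=(r_{t+1}-U_te_t)/\nu_t$.

The normalized residuals are therefore the columns of $U_tT_t$, which gives the formula for $\hat l_t$. The columns of $T_t$ are unit vectors, so (3) follows from (2).

If $\sigma_j$ are the singular values of $T_t$, then $\Phi_t=\sum_j(\sigma_j-\sigma_j^{-1})^2$ and $\Psi_t=\sum_j(\sigma_j^2-1)^2$. This gives the norm bounds and the first part of (4). The second part follows from $|u|^2=\langle T_t^Tu,R_tu\rangle$. ∎

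### A.2 A stopped process and one-step bounds

Let $\mathcal G_t=\{\|A_t-I\|\le1/2\}$. We modify the recursion by setting $e_t=z_t$ outside $\mathcal G_t$ and defining the scores through (2). The modified process always exists and satisfies Proposition 1. It agrees with Algorithm 1 until some $\mathcal G_t$ fails. Let $\mathcal F_t$ denote the history before the draws of step $t$.

Put
$$\lambda=\lceil\log_2s\rceil+1,\qquad K=C_1(1+\gamma^2),$$
where $C_1\ge2$ is chosen in Section A.3. For any given $C_1$ and $C_2$, condition (5) with $C_0$ large implies

$$K\lambda^{C_2}\le\rho. \tag{6}$$

In particular, $d\le s$ and $1/\delta\le s^2$. We take $C_2$ sufficiently large.

Let $\tau$ be the first $t\le d$ with $\Phi_t>K-2$, and let $\tau=\infty$ if there is none. For $t<\tau$,

$$\|T_t\|^2,\ \|R_t\|^2,\ w_t(i)\le K,\qquad \frac{l_t(i)}{n_t(i)}\le\frac{w_t(i)}{\rho}\le1 .$$

**Lemma 1.** *Condition on $\mathcal F_t$, with $t<\tau$, and drop the index $t$. Define $z$ and $e$ using any fixed unit vector $r$ orthogonal to the range of $U_t$ in place of $r_{t+1}$. Then:*

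*(a) $\mathbb P(\mathcal G^c)\le s^{-20}$;*

*(b) $\mathbb E|Bz|^2\le\rho^{-1}\sum_ir(i)^2|Bu(i)|^2/\hat l(i)$ for every $\mathcal F_t$-measurable matrix $B$;*

*(c) $\mathbb E|e-z|^2\le C\rho^{-2}\big(1+\sum_i\mu_iw(i)^2\big)$, where the weights $\mu_i\ge0$ depend only on $U_t$ and $r$, and $\sum_i\mu_i\le1$.*

*Proof.* The matrix Chernoff inequality (Tropp, 2012) applies to a sum of independent positive semidefinite $t\times t$ matrices, each of norm at most $b$, whose total mean is $I$. It states that the sum deviates from $I$ by more than $1/2$ with probability at most $2t\exp(-1/(12b))$. Taking $b=K/\rho$ and using (6) proves (a).

Part (b) holds because $z$ is a sum of independent centered vectors and $n(i)\ge\rho\hat l(i)$.

For (c), we have $e-z=-A^{-1}(A-I)z$ on $\mathcal G$, and $e=z$ otherwise. Thus $|e-z|\le2|(A-I)z|$. Write $A-I=\sum_aD_a$ and $z=\sum_az_a$ as sums of centered contributions of the draws. The terms with distinct indices satisfy

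$$\mathbb E\Big|\sum_{a\ne a'}D_az_{a'}\Big|^2\le2s_t^2\,\mathbb E|D_1z_2|^2\le\frac2{\rho^2}\sum_{i,j}w(i)w(j)\,\frac{\langle u(i),u(j)\rangle^2r(j)^2}{l(j)} .$$

The last fractions sum to at most one, and $2w(i)w(j)\le w(i)^2+w(j)^2$.

For equal indices, $D_az_a=\big(l(i_a)/n(i_a)-1/s_t\big)z_a$. Hence

$$\mathbb E\Big|\sum_aD_az_a\Big|^2\le\Big|\sum_i\frac{l(i)}{n(i)}r(i)u(i)\Big|^2+\sum_i\Big(\frac{l(i)}{n(i)}-\frac1{s_t}\Big)^2\frac{l(i)}{n(i)}r(i)^2\le\frac1{\rho^2}\sum_i\big(1+2w(i)^2\big)r(i)^2 .$$

Combining the two estimates proves (c). ∎

The next lemma controls the accumulated bias. It is proved in Appendix B.

**Lemma 2.** *Let $b_t=\mathbb E[e_t\mid\mathcal F_t]$ and $t_*=\min(\tau,d)$. For each unit vector $v\in\mathbb R^d$, there are deterministic weights $\omega_{t,i}\ge0$ of total mass at most one such that, on every sample path,*

$$\Big|\sum_{t<t_*}v_{t+1}b_t\Big|^2\le\lambda^C\frac K{\rho^2}\Big(1+\sum_{t<t_*}\sum_i\omega_{t,i}\,w_t(i)\Big).$$

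*The exponent $C$ does not depend on $C_1$ or $C_2$.*

### A.3 Proof of Theorem 1

Define

$$M=\max_{t\le d}\ \sup_{v\in\mathbb R^t,\ |v|=1}\mathbb E\big[|R_tv|^4\,1_{t<\tau}\big].$$

Then $1\le M\le K^2$. By (4), $\mathbb E[w_t(i)^21_{t<\tau}]\le M$.

Apply Lemma 1(b) with $B=I$, $R_t$ and $T_t^T$. In the three cases, $|Bu(i)|^2/\hat l(i)$ equals $w(i)$, is at most $|R_tu(i)|^4/|u(i)|^4$, and equals 1. Thus $\mathbb E[|Bz_t|^21_{t<\tau}]\le M/\rho$ in each case. Lemma 1(c) gives
$$\mathbb E[|B(e_t-z_t)|^21_{t<\tau}]\le CKM/\rho^2.$$
Since $K\le\rho$,

$$\mathbb E\big[(|e_t|^2+|R_te_t|^2+|T_t^Te_t|^2)\,1_{t<\tau}\big]\le CM/\rho. \tag{7}$$

We now bound $M$. Fix a unit vector $v\in\mathbb R^t$. By (2), on $\{t<\tau\}$ we have $R_tv=v+\xi+R_t\bar b$, where

$$\xi=\sum_{k<t}1_{k<\tau}\,v_{k+1}\big[R_k(e_k-b_k)+(\nu_k-1)f_{k+1}\big],\qquad \bar b=\sum_{k<t_*}v_{k+1}b_k .$$

The first terms in $\xi$ are martingale differences. The second terms are mutually orthogonal, and $\nu_k-1\le|e_k|$. So (7) gives $\mathbb E|\xi|^2\le CM/\rho$.

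On $\{t<\tau\}$ we also have $|R_tv|^2\le K$, and therefore
$$|R_tv|^2\le3+3\min(K,|\xi|^2)+3K|\bar b|^2.$$
Squaring gives

$$|R_tv|^4\le27\big(1+K|\xi|^2+K^2|\bar b|^4\big).$$

By Lemma 2 and Jensen's inequality, $K^2\,\mathbb E|\bar b|^4\le\lambda^C(K/\rho)^4M$. With (6), we obtain

$$M\le27+\big(CK/\rho+\lambda^C(K/\rho)^4\big)M\le27+M/2 .$$

Hence $M\le54$.

Now (3) and (7) give $\mathbb E(\Phi_{t_*}+\Psi_{t_*})\le Cd/\rho=2C\delta\gamma^2$. With probability at least $1-\delta/2$, both potentials are therefore at most $C_3\gamma^2$, where $C_3$ does not depend on $C_1$. Choose $C_1=C_3+2$. On this event, $\tau=\infty$.

The probability that $\mathcal G_t$ fails for some $t<\tau$ is at most $ds^{-20}\le\delta/2$. The potentials are nondecreasing, so (4) proves part (a).

For part (b), let $r$ be the normalized OLS residual of $Y$. On the event $\mathcal G$ for the fresh sample,
$$|X_{1:t}(\hat\beta-\beta)|=|e|\,|Y-X_{1:t}\beta|.$$
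If the residual is zero, the fit is exact on $\mathcal G$. Otherwise, the derivation of (7) gives $\mathbb E[|e|^21_{t<\tau}]\le C/\rho$. Markov's inequality at level $\delta/2$, together with Lemma 1(a), completes the proof. ∎

## Appendix B. Proof of Lemma 2

The bias $b_t$ is determined by $t$ and $\hat l_t$. We fix the whole path $(\hat l_t)_{t<t_*}$, and expectations in this appendix refer to a fresh sample from $\pi_t$. We write $a\lesssim b$ for $a\le\lambda^Cb$. Matrix sequences are set to zero at $t=0$ and for $t\ge t_*$.

The idea is that $\langle x,b_t\rangle$ is, up to a negligible error, the inner product of $r_{t+1}$ with a slowly varying vector. The vectors $r_{t+1}$ are orthonormal, so these inner products cannot all be large.

### B.1 A norm for slowly varying sequences

Let $\mathcal I$ be the set of dyadic intervals $(k2^j,(k+1)2^j]\subset(0,2^{\lambda-1}]$ with $j\ge0$. They have $\lambda$ different lengths. Each $(0,t]$ is the disjoint union of a family $\mathcal D(t)\subset\mathcal I$ with at most $\lambda$ members.

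For a sequence of matrices $B_t$ and $I=(a,b]$, write $B_I=B_b-B_a$. Define

$$\|B\|_V^2=4\lambda\sup_{|x|=1}\sum_{I\in\mathcal I}|B_Ix|^2 .$$

We use three properties of this norm.

**(V1)** We have $\|B_t\|\le\frac12\|B\|_V$, and $\|BB'\|_V\le\|B\|_V\|B'\|_V$ for termwise products.

The first claim follows from $B_t=\sum_{I\in\mathcal D(t)}B_I$. For the second, put $y_t=B'_tx$, so that $(By)_I=B_by_I+B_Iy_a$. By the first claim,
$$\sum_I|B_by_I|^2\le\tfrac14\|B\|_V^2\sum_I|y_I|^2.$$
Expanding $y_a$ over $\mathcal D(a)$ gives
$$\sum_I|B_Iy_a|^2\le\lambda\sum_{I,J}|B_Iy_J|^2\le\tfrac14\|B\|_V^2\sum_J|y_J|^2.$$
The triangle inequality finishes the argument.

**(V2)** Tensoring with an identity preserves the norm. A block diagonal sequence has the largest norm of its blocks. The squared norm of a block row or block column is at most the sum of the squared norms of its blocks. These facts hold because $\|B\|_V$ is a multiple of the spectral norm of the stacked matrices $B_I$. For a sequence of column vectors, $\|y^T\|_V\le\|y\|_V$ by Cauchy–Schwarz.

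**(V3)** A scalar sequence has norm at most $2\lambda$ times its total variation. The projections $P_t$ onto the first $t$ coordinates satisfy $\|P\|_V\lesssim1$. Both facts follow by summing over the disjoint intervals of each length, with (V1) handling the cutoff of $P$ at $t_*$.

### B.2 Elementary sequences

Put
$$\tilde u_t(i)=u_t(i)\,1\{l_t(i)>s^{-20}l_d(i)\},$$
and let $\tilde U_t\in\mathbb R^{N\times d}$ have these rows. It is the product of a diagonal matrix of indicators of time intervals, the fixed matrix $U_d$, and $P_t$. Hence $\|\tilde U\|_V,\|\tilde U^T\|_V\lesssim1$.

For each row $i$, split the times with $\tilde u_t(i)\ne0$ into at most $20\lambda$ deterministic intervals, on each of which $l_t(i)$ varies by a factor at most 2. Let $\mathcal S_i$ be the set of their first points, and put

$$W_i=1+\sum_{t\in\mathcal S_i,\ t<t_*}w_t(i)\lesssim K,\qquad W=\mathrm{diag}(W_i).$$

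Let $\alpha_t(i)=\tilde u_t(i)/\sqrt{\hat l_t(i)}$, interpreted as zero when $\tilde u_t(i)=0$. On one of these intervals $[t',t'']$,
$$\alpha_t(i)=\hat l_t(i)^{-1/2}P_tu_{t''}(i).$$
The scalar factor is nonincreasing, and $|u_{t''}(i)|^2\le2l_{t'}(i)$. By (V1) and (V3), this piece has norm $\lesssim\sqrt{w_{t'}(i)}$. Summing the pieces gives $\|\alpha(i)\|_V\lesssim\sqrt{W_i}$.

Define $H_t:\mathbb R^N\to\mathbb R^d\otimes\mathbb R^N$ by $H_tf_i=\alpha_t(i)\otimes f_i$. By (V2),

$$\|H\|_V,\ \|H^T\|_V\lesssim\sqrt K,\qquad \|W^{-1/2}H^T\|_V\lesssim1. \tag{8}$$

Next let $\sigma_t=\sqrt{\pi_t}\in\mathbb R^N$ and $\Pi_t=I-\sigma_t\sigma_t^T$. For $1\le a<b<t_*$, monotonicity of the scores gives $\pi_b\ge(a/b)\pi_a$. Therefore
$$|\sigma_b-\sigma_a|^2\le\|\pi_b-\pi_a\|_1\le2(b-a)/b.$$
For the interval $(k2^j,(k+1)2^j]$, this bound is $2/(k+1)$. At most $2\lambda$ other intervals have a nonzero increment, each of norm one. Thus $\|\sigma\|_V,\|\Pi\|_V\lesssim1$.

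Finally, for $1\le a\le s$ let
$$c_{a,t}=1\{a\le s_t\}\sqrt t/s_t\le(\rho a)^{-1/2}.$$
Its support in $t$ is an interval. On each range $2^j\le t<2^{j+1}$, the numerator increases by a factor at most 2 and the denominator is nondecreasing. The total variation is therefore at most $C\lambda$ times the maximum, and $\|c_a\|_V\lesssim(\rho a)^{-1/2}$. Likewise, $1\{a\le s_t\}\,t/s_t$ and $1\{a\le s_t\}/s_t$ have norm $\lesssim1/\rho$.

### B.3 A common space for all steps

Replace $u_t$ by $\tilde u_t$ in $A_t$ and $z_t$, subtract the expectations, and call the results $\Delta_t$ and $\zeta_t$. Regard them as functions of $s$ independent draws, of which the first $s_t$ are used.

Identify a function $g\in L^2(\pi_t)$ with the vector $(\sigma_t(i)g(i))_i$, and apply the isometry
$$J_t:\mathbb R^N\to\mathbb R\oplus\mathbb R^N,\qquad J_tx=(\sigma_t^Tx,\ \Pi_tx).$$
Its tensor power embeds the $\mathbb R^d$-valued functions of the draws isometrically into

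$$\mathcal H=\mathbb R^d\otimes(\mathbb R\oplus\mathbb R^N)^{\otimes s}=\bigoplus_{S\subset\{1,\dots,s\}}\mathcal H_S,\qquad \mathcal H_S=\mathbb R^d\otimes(\mathbb R^N)^{\otimes S}.$$

This space does not depend on $t$. A constant function $x$ maps to $x\in\mathcal H_\emptyset$.

Multiplication by the $a$th summand of $\Delta_t$ is the operator

$$D_{a,t}=1\{a\le s_t\}\,s_t^{-1}\big(tH_tH_t^T-\tilde U_t^T\tilde U_t\otimes I\big)$$

on $\mathbb R^d\otimes\mathbb R^N$. We have $H_t^T(x\otimes\sigma_t)=\tilde U_tx/\sqrt t$ and $\Pi_t\sigma_t=0$. Suppressing identity factors, it follows that

$$J_tD_{a,t}J_t^T=\begin{pmatrix}0&E_{a,t}^T\\E_{a,t}&\Pi_tD_{a,t}\Pi_t\end{pmatrix},\qquad E_{a,t}=c_{a,t}\Pi_tH_t\tilde U_t .$$

Multiplication by $\Delta_t$ is thus represented on $\mathcal H$ by the symmetric operator

$$(\hat\Delta\psi)_S=\sum_{a\in S}E_a\psi_{S\setminus\{a\}}+\sum_{a\notin S}E_a^T\psi_{S\cup\{a\}}+\sum_{a\in S}\Pi D_a\Pi\,\psi_S. \tag{9}$$

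Each summand acts on $\mathbb R^d$ and the $a$th factor. Similarly, $\zeta_t$ is represented by $Z_tr_{t+1}$, where $Z_t$ has component $c_{a,t}\Pi_tH_t$ in $\mathcal H_{\{a\}}$ and no other components.

Section B.2 and $\sum_{a\le s}1/a\le\lambda$ give

$$\sum_a\big(\|E_a\|_V^2+\|E_a^T\|_V^2\big)\lesssim\frac K\rho,\qquad \max_a\|\Pi D_a\Pi\|_V\lesssim\frac K\rho,\qquad \|W^{-1/2}Z^T\|_V\lesssim\frac1{\sqrt\rho}. \tag{10}$$

Let $\psi$ be a fixed unit vector supported on sets with $|S|\le m$. The squared $V$-norm of a vector sequence is additive over the components $S$. By Cauchy–Schwarz, the three sums in (9) have squared $V$-norms at most

$$(m+1)\sum_a\|E_a\|_V^2,\qquad m\sum_a\|E_a^T\|_V^2,\qquad m^2\max_a\|\Pi D_a\Pi\|_V^2 .$$

The middle bound uses $\sum_S\sum_{a\notin S}|\psi_{S\cup\{a\}}|^2\le m$.

Put $m_0=20\lambda+1$. By (10), the restriction of $\hat\Delta$ to $|S|\le m_0$ has $V$-norm $\vartheta\lesssim\sqrt{K/\rho}$. By (6), $\vartheta\le1/2$. Each application of $\hat\Delta$ raises $|S|$ by at most one.

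### B.4 Summing the biases

Let
$$F_t=\sum_{m=0}^{m_0-1}(-\Delta_t)^m\zeta_t,$$
and fix a unit vector $x\in\mathbb R^d$. Since $\mathbb E\zeta_t=0$,

$$\langle x,\mathbb EF_t\rangle=\langle g_t,W^{1/2}r_{t+1}\rangle,\qquad g_t=W^{-1/2}Z_t^T\sum_{m=1}^{m_0-1}(-\hat\Delta_t)^mx .$$

By (V1) and (10), $\|g\|_V\lesssim\vartheta/\sqrt\rho\lesssim\sqrt K/\rho$.

Define the deterministic vectors
$$k_I=\sum_{t<d:\ I\in\mathcal D(t)}v_{t+1}r_{t+1}.$$
Orthonormality gives $\sum_I|k_I|^2\le\lambda$. Expanding $g_t=\sum_{I\in\mathcal D(t)}g_I$, we obtain

$$\Big|\sum_{t<t_*}v_{t+1}\langle x,\mathbb EF_t\rangle\Big|^2=\Big|\sum_I\langle g_I,W^{1/2}k_I\rangle\Big|^2\lesssim\frac K{\rho^2}\sum_iW_i\sum_Ik_I(i)^2 .$$

Taking the supremum over $x$ proves the lemma with $\mathbb EF_t$ in place of $b_t$, for the weights
$$\omega_{t,i}=\frac{1\{t\in\mathcal S_i\}}{20\lambda^2}\sum_Ik_I(i)^2 .$$

It remains to compare $e_t$ with $F_t$. Drop the index $t$. We have $\|\zeta\|_{L^2}^2\le K/\rho\le1$. Section B.3 then gives $\|\Delta^m\zeta\|_{L^2}\le2^{-m}$ for $m\le m_0$. In particular, $\|F\|_{L^2}\le2$ and $\|F-\zeta\|_{L^2}\le1$.

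The rows removed in defining $\tilde u$ have total leverage at most $ds^{-20}\le s^{-19}$. Their centered contributions are $z-\zeta$ and $A-I-\Delta$. Summing over these rows,

$$\mathbb E|z-\zeta|\le2\sum|u(i)||r_{t+1}(i)|\le2s^{-9},\qquad \mathbb E\|A-I-\Delta\|_F^2\le\sum\frac{l(i)^2}{n(i)}\le s^{-19}.$$

On $\mathcal G$, we have $\|A^{-1}\|\le2$ and

$$A(e-F)=(z-\zeta)+(-\Delta)^{m_0}\zeta-(A-I-\Delta)F .$$

Outside $\mathcal G$, we have $|e-F|\le|z-\zeta|+|F-\zeta|$. Cauchy–Schwarz and Lemma 1(a) now give $\mathbb E|e-F|\le Cs^{-9}$.

Replacing $\mathbb EF_t$ by $b_t$ therefore changes the sum by at most $C\sqrt d\,s^{-9}\lesssim1/\rho$. ∎

## Appendix C. Proof of Theorem 2

We use the image of Section 5.1. Since $s\ge d\ge d_0$, the number $h$ is as small as we need. Columns with different vertical offsets have disjoint supports, so $X$ is block diagonal.

**Conditioning.** On an infinite image row, each block consists of columns of the operator of convolution with $y$. The modulus of its symbol lies between $\frac23(1-3h)$ and $2(1+3h)$. Horizontally adjacent columns have cosine $-\frac12+O(h)$. With wide margins, it follows that $\kappa(X)\le4$ and $\xi_{d-1}\ge0.4$. Hence $\eta_{d-1}\le10$.

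**Change of basis.** Call a block *late* if its vertical offset is positive. For a time series, the only block is late. Call a column *inner* if it lies in a late block and is not the first column of that block.

Add to each inner column half of its original predecessor. This triangular change of basis affects neither the exact scores nor Algorithm 1. We keep the name $X$ for the new matrix, whose inner columns are shifts of $(x_k)$.

For the analysis, continue after a breakdown by using the minimum-norm solution in this basis. Put $\phi_1=f_1$ and $\phi_{t+1}=(-\hat\beta_t,1)$. Each $\phi_j$ is supported in the block of column $j$, and

$$\hat l_k(i)=\sum_{j\le k}\frac{\langle X(i),\phi_j\rangle^2}{|X\phi_j|^2}. \tag{11}$$

In a late block, the rows that see the pixel $2d+1$ form a square matrix within $2h$ of the identity. Thus $|X\phi|\ge(1-2h)|\phi|$ for $\phi$ supported in that block. If $\phi$ is supported on its inner columns, then $|X\phi|\le\|x\|_1|\phi|\le(1+3h)|\phi|$.

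Let $g_t$ and $g_t'$ be the rows in which column $t$ sees the pixels $2d$ and $0$, respectively. When column $t+1$ is inner,

$$X(g_t)=hf_t+f_{t+1},\qquad X(g'_t)=h\big(f_t+\tfrac12f_{t+1}\big).$$

Column $t+1$ is then supported on $g_t,g'_t,g_{t+1},g'_{t+1}$. The last two rows vanish on the first $t$ columns, so they cannot be drawn at step $t$.

Call step $t$ a *hit* if column $t+1$ is inner and $g_t$ or $g_t'$ is drawn. If column $t+1$ lies in a late block and step $t$ is not a hit, the sampled response is zero. In that case $\phi_{t+1}=f_{t+1}$.

**The first hit.** When column $t+1$ is inner, (11) gives
$$\hat l_t(g_t)=\hat l_t(g_t')=h^2/|X\phi_t|^2\le2h^2.$$
So every step $t\ge d/4$ has conditional hit probability at most $16sh^2/d=\delta/(4d)$.

Call $t$ *regular* if $d/2<t\le d-2$ and columns $t$ and $t+1$ are inner. There are at least $d/10$ regular steps. For the 2D support, this follows from $p(2q-1)\ge d/9$.

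If $t$ is regular and step $t-1$ is not a hit, then $\hat l_t(g_t)\ge h^2/2$. Hence $n=n_t(g_t)$ satisfies

$$\frac{\delta}{256d}\le n\le\frac{4sh^2}{d}=\frac{\delta}{16d}.$$

For regular $t$, let $\mathcal E_t$ be the event that:

- there is no hit in $[d/4,t)$;
- step $t$ draws $g_t$ exactly once and does not draw $g_t'$;
- the other draws satisfy $\sum_aX_t(i_a)^2/n_t(i_a)\le8$.

Given that one specified draw equals $g_t$, the last sum has mean at most $|X_t|^2\le2$. By Markov's inequality,
$$\mathbb P(\mathcal E_t)\ge\frac34\cdot\frac{\delta}{256d}\Big(1-\frac{\delta}{8d}-\frac14\Big)\ge\frac{c\delta}{d}.$$
These events are disjoint, so their union has probability at least $c\delta$.

On $\mathcal E_t$, the objective at step $t$ is $Q(\beta)+(1-h\beta(t))^2/n$. Here $Q$ is a positive semidefinite quadratic form with $Q(f_t)\le8$. Its minimum subject to $\beta(t)=b$ equals $\omega b^2$ for some $\omega\in[0,8]$. The last coordinate of $\hat\beta_t$ is therefore

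$$b=\frac h{\omega n+h^2},\qquad\text{so that}\qquad \frac\gamma5\le\frac d{33sh}\le b\le\frac1h. \tag{12}$$

Consider a row of the form $X(i)=\alpha f_t+\alpha'f_{t+1}$. From (11) and the identity $l_d(i)=\max_\phi\langle X(i),\phi\rangle^2/|X\phi|^2$, we obtain

$$\hat l_{t+1}(i)\le\frac1{(1-2h)^2}\Big(\alpha^2+\frac{(\alpha'-\alpha b)^2}{1+b^2}\Big),\qquad l_d(i)\ge\frac{\alpha^2+\alpha'^2}{(1+3h)^2}. \tag{13}$$

**Part (a).** Given $\mathcal E_t$, there is no later hit with probability at least $3/4$. In that case $\hat l_d=\hat l_{t+1}$ on $g_t$ and $g_t'$.

If $b\le1$, apply (13) to $g'_t$. The ratio $\hat l_d/l_d$ is at most
$$(1+Ch)(1-b/10)\le1-b/20,$$
because $h/b\le1/d$ by (12).

If $b>1$, apply (13) to $g_t$. The ratio is at most
$$(1+Ch)\Big(h^2+\frac1{1+b^2}\Big)\le\min(0.6,\ 3/b^2).$$

In both cases, the ratio is at most $(1+b/40)^{-2}\le(1+\gamma/200)^{-2}$. The continued process equals Algorithm 1 unless the algorithm has broken down, so (a) follows.

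**Part (b).** On $\mathcal E_t$, relations (11)–(13) show that each of the four rows supporting column $t+1$ has $\hat l_{t+1}\le C/b^2$. The expected number of draws from these rows at step $t+1$ is at most

$$\frac{Cs}{d\gamma^2}=\frac{Cs^2\delta}{d^3}.$$

This is at most $1/2$ when $s\le cd^{3/2}\delta^{-1/2}$. So with conditional probability at least $1/2$, the sampled design at step $t+1$ has a zero column. Algorithm 1 then breaks down at that step, if it has not done so earlier. ∎

## Appendix D. Proof of Theorem 3

We use the image of Section 5.2. Each window contains at most one spike, and each column contains one spike of each sign. The rows of $X$ are thus $h\mathbf 1\pm f_j$ for $j\le d$, together with $N-2d$ background rows $h\mathbf 1$. Hence
$$X^TX=2(I+\mathbf 1\mathbf 1^T/d),\qquad \kappa(X)=\sqrt2.$$

A background row has score
$$l_t^0=\frac{t}{N(d+t)},$$
which lies in $[\frac1{3N},\frac1{2N}]$ for $t\ge t_0=\lceil d/2\rceil$.

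The exact residual at step $t$ is $\bar r=X_{t+1}-(d+t)^{-1}\sum_{j\le t}X_j$, and $2\le|\bar r|^2\le3$. Outside the two rows $h\mathbf 1\pm f_{t+1}$, its entries have modulus at most $2/d$. So $r_{t+1}$ has squared mass at most $C/d$ outside those rows.

Use the modified process of Appendix A with $\delta=1/100$. Let $m_t$ be $N$ times the approximate score of a background row. It is nondecreasing in $t$, and $\hat l_d/l_d=2m_d$ on the background.

Put $c_0=10^{-3}$. Since $M\le54$,
$$\mathbb P(m_{t_0}<c_0,\ t_0<\tau)\le54\cdot9c_0^2<0.01.$$
Let $\Lambda=c_1d/\sqrt s$, where $c_1\le1$ is a small constant. If $\Lambda<1$, the bound $m_d\ge c_0$ already proves the theorem. Assume therefore that $\Lambda\ge1$, so that $K\le\rho\le d$.

**One step.** Call step $t$ *active* if $t_0\le t<\min(\tau,d)$ and $c_0\le m_t\le\Lambda$. Condition on $\mathcal F_t$ at an active step.

The two rows $h\mathbf 1\pm f_{t+1}$ agree with the background on the first $t$ columns. Each has expected count
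$$n=\frac{s_tm_t}{tN}\in\Big[\frac{\rho m_t}N,\ \frac{4\rho m_t}N\Big].$$
Let $S$ be the difference of their counts. Then $\mathbb ES^2=2n$ and $\mathbb ES^4\le2n+12n^2$. Since $S$ is an integer, the Paley–Zygmund inequality gives

$$\mathbb P\big(S^2\ge\max(1,n)\big)\ge\frac n{2+12n}\ge\frac{\min(1,n)}{14}.$$

Exchanging the two rows in the sample preserves its law and the matrix $A_t$, and it reverses the sign of $S$. Let $u$ be the background row of $U_t$. The value of $r_{t+1}-U_te_t$ on the background is

$$a_0-\frac{S}{n|\bar r|}\,u^TBu ,$$

where $a_0$ is invariant under the exchange, $B=A_t^{-1}$ on $\mathcal G_t$, and $B=I$ otherwise. In both cases $u^TBu\ge2/(9N)$. By symmetry, the square of this value is at least $\max(1,n)/(61n^2N^2)$ with probability at least $\min(1,n)/28$.

We always have $|e_t|\le2|z_t|$. Lemma 1(b) therefore gives

$$\mathbb P(|e_t|>1)\le\frac4\rho\Big(\frac1{2c_0}+\frac{CK}d\Big)\le\frac C\rho .$$

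By (6), both $\rho$ and $\rho^2/d$ are at least $\lambda^{C_2}$. Since $n\ge c\rho/d$, taking $C_2$ large ensures that $C/\rho\le\min(1,n)/56$ and $\max(1,n)\le n^2N$.

Consequently, with probability at least $\min(1,n)/56$,
$$Y_t:=\min(1,\ m_{t+1}-m_t)\ge\frac{\max(1,n)}{122\,n^2N}.$$
At every active step, it follows that

$$\mathbb E[Y_t\mid\mathcal F_t]\ge\frac c{nN}\ge\frac c{\rho\Lambda}.$$

**Accumulation.** We have $e^{-y}\le1-y/2$ on $[0,1]$. Hence
$$\exp\sum\big(\tfrac12\mathbb E[Y_t\mid\mathcal F_t]-Y_t\big),$$
with the sum taken over active steps, is a supermartingale.

Suppose that all steps in $[t_0,d)$ are active and that $m_d\le\Lambda$. Then $\sum Y_t\le\Lambda$. The conditional means sum to at least $cd/(\rho\Lambda)=2c\Lambda/c_1^2$, which is at least $12\Lambda$ for small $c_1$. By Markov's inequality, this event has probability at most $e^{-5\Lambda}<0.01$.

By Appendix A, with probability at least $0.99$ we have $\tau=\infty$ and the modified process equals Algorithm 1. Outside the three exceptional events, $m_d>\Lambda$. ∎

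## References

Bandeira, A. S., Kunisky, D., Nizić-Nikolac, P., Pesenti, L., and Wang, R. (2026), "Matrix concentration and equivalent operators on Fock spaces," arXiv:2610.01982.

Dereziński, M., Liao, Z., Dobriban, E., and Mahoney, M. W. (2021), "Sparse sketches with small inversion bias," in *Conference on Learning Theory*.

Drineas, P., Magdon-Ismail, M., Mahoney, M. W., and Woodruff, D. P. (2012), "Fast approximation of matrix coherence and statistical leverage," *Journal of Machine Learning Research*, 13, 3475–3506.

Drineas, P., Mahoney, M. W., Muthukrishnan, S., and Sarlós, T. (2011), "Faster least squares approximation," *Numerische Mathematik*, 117, 219–249.

Eshragh, A., Roosta, F., Nazari, A., and Mahoney, M. W. (2022), "LSAR: efficient leverage score sampling algorithm for the analysis of big time series data," *Journal of Machine Learning Research*, 23, 1–36. Theorem numbering follows arXiv:1911.12321.

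Eshragh, A., Yerbury, L., Nazari, A., Roosta, F., and Mahoney, M. W. (2023), "SALSA: sequential approximate leverage-score algorithm with application in analyzing big time series data," arXiv:2401.00122.

Heidary, D. (2026), "SparseStack is an optimal oblivious subspace embedding," arXiv:2609.02978.

Huang, J., Kang, X., Huang, Q., Li, M., Meng, C., and Zhang, J. (2025), "Efficient approximation of leverage scores in two-dimensional autoregressive models with application to image anomaly detection," *Journal of Computational and Graphical Statistics*, DOI: 10.1080/10618600.2025.2505732.

Larsen, B. W. and Kolda, T. G. (2022), "Revisiting approximate leverage score sketching for matrix least squares," arXiv:2201.10638.

Ma, P., Mahoney, M. W., and Yu, B. (2015), "A statistical perspective on algorithmic leveraging," *Journal of Machine Learning Research*, 16, 861–911.

Niu, C., Liao, Z., Ling, Z., and Mahoney, M. W. (2025), "Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton," arXiv:2502.13583.

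Price, E., Song, Z., and Woodruff, D. P. (2017), "Fast regression with an $\ell_\infty$ guarantee," arXiv:1705.10723.

Tropp, J. A. (2012), "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, 12, 389–434.
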